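# Union Closure by Taking a Minimum: Refutable and Reliable Inference of Recursive Real-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reliable learner never settles on a wrong hypothesis, and a refuting learner also announces its failure. Hirowatari, Hirata, Miyahara and Arikawa proved that the corresponding criteria RealRelEx and RealRefEx for recursive real-valued functions are closed under union. We give one short proof for both criteria: pad the conjectures of two learners so that they never decrease, and output the smaller one. We also recover their comparison of these criteria with RealEx, RealFin and RealNum!, using only step, ramp and constant functions.

## 1. Introduction

A learner who studies a real-valued function by measurement sees only approximate points of its graph. Hirowatari and Arikawa [3] adapted Gold's identification in the limit [2] to such data. Their criteria RealEx, RealFin and RealNum! correspond to inference in the limit, finite inference and enumerability.

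Identification in the limit places no demand on a learner whose target is beyond its reach. *Reliability*, due to Minicozzi [7] and to L. Blum and M. Blum [1], forbids convergence on such a target. *Refutability*, due to Mukouchi and Arikawa [8] and studied for recursive functions by Jain, Kinber, Wiehagen and Zeugmann [5], requires an explicit failure signal ⊥. For recursive functions, both criteria are closed under union [1, 5, 7].

Hirowatari, Hirata, Miyahara and Arikawa [4] introduced the real-valued versions RealRelEx and RealRefEx. Their main theorem (Theorem 1 of [4]) states that these too are closed under union.

The usual proof of a union theorem for reliable learners goes back to Minicozzi. It monitors the mind changes of the given machines and follows one that currently looks stable. One must then show that the selection settles when some machine converges, and that endless switching cannot produce a convergent output. In [4] the selection is a recursion with four clauses, verified in five cases. Refutability takes a second construction and three more cases.

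In this paper, we dispense with the selection mechanism. Regard algorithms as numbers and ⊥ as ∞. After padding, the outputs of a machine never decrease, so they *always* have a limit, and reliability says that a finite limit is correct. Both halves of the theorem then follow from

$$\lim_n \min\{a_n,b_n\}=\min\{\lim_n a_n,\ \lim_n b_n\}.$$

The complete proof is in Section 4.4 and is independent of Sections 4.1–4.3.

The ingredients are classical. Padding is standard [9]. Nondecreasing conjectures are characteristic of Gold's identification by enumeration [2], and recasting general learners as enumerative ones is the theme of Wiehagen's thesis (see [6]). Our contribution is the observation that, in this form, a single minimum proves both union theorems. We know of no earlier proof of this kind.

The other theorems of [4] compare the five criteria and rest on fifteen lemmas. Section 5 derives all of them from one family of examples, and supplies two combinations of the criteria that are not obtained there.

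## 2. Recursive Real-Valued Functions

This section and the next recall the setting of [3, 4]. We write $N$, $Q$ and $R$ for the natural, rational and real numbers, and $N^+$ and $Q^+$ for the positive elements of $N$ and $Q$. A pair $\langle p,\alpha\rangle\in Q\times Q^+$ is identified with the *rational interval* $[p-\alpha,p+\alpha]$. An *approximate expression* of $x\in R$ is a sequence of rational intervals that contain $x$ and whose lengths tend to $0$.

**Definition 1.** A *rationalized domain* of $S\subseteq R$ is a set $D$ of rational intervals such that:

1. the union of $D$ is $S$;
2. each interior point of $S$ is interior to some member of $D$;
3. every rational subinterval of a member of $D$ belongs to $D$.

**Definition 2.** An algorithm $\mathcal A$ *computes* $h:S\to R$ if it halts exactly on a rationalized domain $D$ of $S$ and has the following property. For every approximate expression $(I_n)$ of a point $x\in S$, there is an approximate expression $(J_n)$ of $h(x)$ with $\mathcal A(I_n)=J_n$ whenever $I_n\in D$. The functions so computed are the *recursive real-valued functions*. They form the set $\mathcal{RRVF}$.

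We identify algorithms with their code numbers in $N$. Given an algorithm and a number $b$, we can add idle instructions until the code exceeds $b$, since only finitely many codes are at most $b$. This operation is called *padding*.

## 3. Inductive Inference of Recursive Real-Valued Functions

**Definition 3.** A *box* is a product $[p-\alpha,p+\alpha]\times[q-\beta,q+\beta]$ of rational intervals. It is an *example* of $h$ if it meets the graph of $h$. A *presentation* of $h$ is an infinite sequence $\sigma$ of examples in which every point of the graph lies in arbitrarily small boxes. Its first $n$ terms are denoted by $\sigma[n]$.

Every nonempty function has a presentation, and any finite sequence of its examples can be continued to one. The empty function has no presentation and plays no role below.

An *inductive inference machine* (IIM) $\mathcal M$ reads boxes and produces outputs. Its current output $\mathcal M(\sigma[n])$ is computable from $\sigma[n]$, as in the constructions of [4]. This value is an algorithm for a function in $\mathcal{RRVF}$, the refutation symbol ⊥, or a mark "?" meaning that nothing has been output yet. We say that $\mathcal M$ *converges* on $\sigma$ to an algorithm $e$ if $\mathcal M(\sigma[n])=e$ for all large $n$. An algorithm is *correct* for $h$ if it computes an extension of $h$.

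**Definition 4.** An IIM $\mathcal M$ *infers* $h\in\mathcal{RRVF}$ if it converges to a correct algorithm on every presentation of $h$. A class $\mathcal T\subseteq\mathcal{RRVF}$ belongs to

1. RealEx, if some IIM infers all its members;
2. RealFin, if some IIM does so while producing just one conjecture on each presentation of a member;
3. RealNum!, if there is a computable list of algorithms such that each is correct for some member of $\mathcal T$, and each member has a correct algorithm in the list.

**Definition 5.** An IIM is *reliable* if, for every $h\in\mathcal{RRVF}$ that it does not infer, it converges to an algorithm on no presentation of $h$. A class belongs to RealRelEx if some reliable IIM infers all its members.

Thus, whenever a reliable IIM converges to an algorithm on a presentation of $h\in\mathcal{RRVF}$, that algorithm is correct for $h$.

**Definition 6.** An IIM $\mathcal M$ is *refuting* if the following hold for every $h\in\mathcal{RRVF}$ and every presentation $\sigma$ of $h$.

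1. If $\mathcal M$ infers $h$, then it never outputs ⊥ on $\sigma$.
2. Otherwise, there is an $n$ such that $\mathcal M(\sigma[m])=\bot$ exactly when $m\ge n$.

A class belongs to RealRefEx if some refuting IIM infers all its members.

We let $n$ depend on $\sigma$, as the examples in [4] do. The wording in [4] can also be read as requiring one $n$ for all presentations of $h$. Our proof of Theorem 1 is valid under either reading.

By definition, RealRefEx ⊆ RealRelEx ⊆ RealEx, and each of these criteria is closed under subclasses.

## 4. Examples and Properties of Recursive Real-Valued Functions

The first three subsections provide the examples for Section 5. The last one proves the union theorem from the definitions alone. Put $E=\{1/k\mid k\in N^+\}$.

### 4.1 Step Functions

Define $u$ on $R\setminus(-E)$ by $u(x)=0$ for $x<0$ and $u(x)=1$ for $x\ge0$. Define $v$ on $R\setminus E$ by $v(x)=1-u(-x)$.

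The rational intervals contained in the domain of $u$ form a decidable set. This set is a rationalized domain, because the only non-interior point of the domain is $0$, which lies in $[0,1]$. Since $u$ is constant on each of these intervals, the map $\langle p,\alpha\rangle\mapsto\langle u(p),\alpha\rangle$ on them computes $u$. Hence $u\in\mathcal{RRVF}$, and by symmetry $v\in\mathcal{RRVF}$.

Let $\tau$ list all boxes whose interior meets

$$K=\bigl((-\infty,0)\times\{0\}\bigr)\cup\bigl((0,\infty)\times\{1\}\bigr).$$

The set $K$ and the graphs of $u$ and $v$ have the same closure. Therefore $\tau$ is a presentation of both $u$ and $v$.

**Lemma 1.** *No reliable IIM infers $u$.*

*Proof.* Such a machine would converge on $\tau$ to an algorithm correct for $u$. By reliability, this algorithm would also be correct for $v$. But $u(0)=1$ and $v(0)=0$. □

### 4.2 Ramp Functions

A *polygonal function* is a continuous function $g:R\to R$ made of finitely many linear pieces with rational coefficients and breakpoints. It is computed by $\langle p,\alpha\rangle\mapsto\langle g(p),L\alpha\rangle$, where $L\in Q^+$ bounds the absolute values of its slopes. Whether a box meets its graph is decidable from the pieces. For any presentation $\sigma$ of a function $h$,

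$$\text{every box of }\sigma\text{ meets the graph of }g\iff g\text{ extends }h. \tag{1}$$

Indeed, if $h(x)\ne g(x)$, then all sufficiently small boxes containing $(x,h(x))$ miss the closed graph of $g$. The other direction is immediate.

The next lemma is Gold's identification by enumeration [2].

**Lemma 2.** *Let $g_0,g_1,\dots$ be a computable list of distinct polygonal functions, given by their pieces. Then some reliable IIM infers every $h\in\mathcal{RRVF}$ that is extended by some $g_j$.*

*Proof.* At stage $n$, conjecture $g_j$ for the least $j<n$ whose graph meets all boxes of $\sigma[n]$. If there is none, conjecture $g_n$. By (1), this machine converges to an algorithm for the first $g_j$ extending $h$ if there is one, and diverges otherwise. □

Let $\mathcal S$ be the class of ramps $s_k(x)=\min\{1,\max\{0,kx\}\}$, where $k\in N^+$.

**Lemma 3.** *$\mathcal S\in$ RealRelEx ∖ RealRefEx.*

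*Proof.* Lemma 2 gives membership in RealRelEx. Each point of $K$ lies on the graph of $s_k$ for all large $k$. Hence every $\tau[n]$ begins a presentation of some ramp. A refuting IIM for $\mathcal S$ would therefore never output ⊥ on $\tau$. It would then infer $u$, contrary to Lemma 1. □

### 4.3 Constant Functions

Let $c_a$ be the constant function on $R$ with value $a$. For $A\subseteq Q$, put $\mathcal C_A=\{c_a\mid a\in A\}$. The set $V=N\cup E$ is closed in $R$.

**Lemma 4.** *$\mathcal C_V\in$ RealRefEx and $\mathcal C_V\cup\{u\}\in$ RealEx.*

*Proof.* Let $I_n$ be the intersection of the intervals $[q-\beta,q+\beta]$ of the first $n$ boxes. Output ⊥ if $I_n\cap V=\emptyset$, which is decidable. Otherwise follow the machine of Lemma 2 for $\mathcal C_V$.

If some $c_a\in\mathcal C_V$ extends the target, then $a$ lies in every $I_n$, so the target is inferred without any ⊥. If none does, then by (1) the decreasing compact sets $I_n\cap V$ have empty intersection. They are therefore empty from some stage on. So the machine is refuting.

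Since $u$ is not constant, it is refuted. Replacing ⊥ by an algorithm for $u$ proves the second claim. □

**Lemma 5.** *$\mathcal C_{E\cup\{0\}}\notin$ RealFin.*

*Proof.* Present $c_0$ by boxes centered on the $x$-axis. A finite learner commits to $c_0$ after finitely many of them. For large $k$, these boxes also begin a presentation of $c_{1/k}$, on which the learner fails. □

### 4.4 Union Property

Identify ⊥ with ∞. Call an IIM *nondecreasing* if its outputs on every presentation form a nondecreasing sequence in $N\cup\{\infty\}$.

**Lemma 6.** *Every reliable (resp., refuting) IIM can be replaced by a nondecreasing reliable (resp., refuting) IIM that infers the same functions.*

*Proof.* Fix a computable list $z_1,z_2,\dots$ of distinct algorithms for the zero function. Replace a "?" at stage $n$ by $z_n$, and in the reliable case do the same with ⊥. This does not affect convergence to an algorithm: finitely many replacements leave the tail unchanged, and with infinitely many, neither the old nor the new sequence converges to an algorithm.

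Now, whenever the machine changes to another algorithm, pad that algorithm beyond the previous output and keep the result until the next change. In the refuting case, copy the first ⊥ and keep it forever. The outputs change at the same stages as before and compute the same functions, and every change is now an increase. □

**Theorem 1.** *RealRefEx and RealRelEx are closed under union.*

*Proof.* Let $\mathcal M_1$ and $\mathcal M_2$ be reliable (resp., refuting) IIMs for the two classes. By Lemma 6, take them to be nondecreasing, and put

$$\mathcal M(\sigma[n])=\min\{\mathcal M_1(\sigma[n]),\ \mathcal M_2(\sigma[n])\}.$$

Then $\mathcal M$ is nondecreasing. For every presentation $\sigma$ of any $h\in\mathcal{RRVF}$,

$$\lim_n\mathcal M(\sigma[n])=\min_i\ \lim_n\mathcal M_i(\sigma[n]). \tag{2}$$

By reliability, each limit on the right is either ∞ or a correct algorithm for $h$.

If $\mathcal M_1$ or $\mathcal M_2$ infers $h$, then (2) is finite and hence correct. So $\mathcal M$ infers $h$ and never outputs ⊥.

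Otherwise (2) is ∞, so $\mathcal M$ converges to no algorithm. In the refuting case, it outputs ⊥ exactly from the first stage at which both $\mathcal M_1$ and $\mathcal M_2$ do.

Thus $\mathcal M$ is reliable (resp., refuting) and infers both classes. □

The same formula gives the real-valued analogue of Minicozzi's theorem on infinite unions [1, 7].

**Corollary 1.** *For a computable list $\mathcal M_0,\mathcal M_1,\dots$ of reliable IIMs, one reliable IIM infers every function inferred by some $\mathcal M_i$.*

*Proof.* Apply the construction of Lemma 6 to each $\mathcal M_i$, padding its first output beyond $i$. Then $\mathcal M=\min_i\mathcal M_i$ is computable, since only the indices $i\le\mathcal M_0(\sigma[n])$ matter. If $\mathcal M$ has a finite limit $e$ on $\sigma$, then only the indices $i\le e$ ever matter, so (2) holds. If its limit is ∞, then so is that of every $\mathcal M_i$, and (2) holds again. Conclude as in Theorem 1. □

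## 5. Comparison of Criteria

Divide RealEx into three layers:

- $L_1$ = RealRefEx,
- $L_2$ = RealRelEx ∖ RealRefEx,
- $L_3$ = RealEx ∖ RealRelEx.

**Theorem 2.** *In each layer, all four combinations of membership and non-membership in RealFin and RealNum! occur. In particular,* RealRefEx ⊊ RealRelEx ⊊ RealEx.

*Proof.* Put $\mathcal X_1=\{c_0\}$, $\mathcal X_2=\mathcal S$ and $\mathcal X_3=\{u\}$. Consider the classes

$$\mathcal T=\mathcal X_i\cup\mathcal C_A\cup\mathcal C_B,\qquad A\in\{\emptyset,\ E\cup\{0\}\},\quad B\subseteq\{2,3,\dots\}.$$

We show that $i$ controls the layer, $A$ controls RealFin, and $B$ controls RealNum!.

(*The layer.*) We have $\mathcal T\in L_i$. For $i=1$, this follows from Lemma 4. For $i=2$, it follows from Lemmas 3 and 4 and Theorem 1. For $i=3$, it follows from Lemmas 1 and 4.

(*RealFin.*) If $A\ne\emptyset$, then $\mathcal T\notin$ RealFin by Lemma 5. If $A=\emptyset$, a finite learner first waits for a box with $\beta<1/4$. If $q>3/2$, the target is $c_b$, where $b$ is the integer nearest to $q$. Otherwise the target lies in $\mathcal X_i$, which determines it for $i=1,3$.

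For $i=2$, the learner then waits for a box inside $(0,\infty)\times(0,1)$ on which $y/x$ takes exactly one integer value. If the target is $s_k$, all sufficiently small boxes containing $(1/(2k),1/2)$ have this property. Any example with this property contains a point with $y=kx$, so it reveals $k$.

(*RealNum!.*) If $B=\emptyset$, the algorithms given above enumerate $\mathcal T$. For fixed $i$ and $A$, any list witnessing $\mathcal T\in$ RealNum! determines $B$. Indeed, for an integer $b\ge2$, the function $c_b$ has no proper extension and extends no other member of $\mathcal T$, so it is listed exactly when $b\in B$. There are countably many computable lists and uncountably many sets $B$. Hence $\mathcal T\notin$ RealNum! for some $B$. □

Apart from the inclusions noted in Section 3, Theorems 2–8 of [4] assert that certain unions of these twelve regions are nonempty, so they all follow. The two regions inside $L_3\cap$ RealNum! are not covered there. They contain $\{u\}$ and $\{u\}\cup\mathcal C_{E\cup\{0\}}$, respectively.

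## 6. Conclusion

Once conjectures are nondecreasing, the minimum of two learners infers the union of their classes, and it inherits both reliability and refutability. The proof uses no property of real functions or of their presentations, so it applies equally to the criteria RelEx and RefEx for recursive functions.

The separations in Section 5 are more specific to the model of [3, 4]. They use the fact that Definition 2 permits a jump at a non-interior point of the domain. A model admitting only continuous targets would need other examples, such as the self-describing functions used in [4]. Theorem 1 and its proof would be unchanged.
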